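# Exact Shapley Interactions for Graph Neural Networks with a Near-Optimal Number of Model Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Values (SVs) and Shapley Interactions (SIs) attribute the prediction of a Graph Neural Network (GNN) to nodes and groups of nodes. For a graph with $n$ nodes, receptive fields of at most $R$ nodes and a linear readout, GraphSHAP-IQ (Muschalik et al., 2025) computes them exactly with at most $n\cdot 2^R$ model calls. We show that on undirected graphs this product can essentially be replaced by a sum. For every fixed explanation order, $(n+2^R)^{1+o(1)}$ calls are necessary and sufficient, uniformly over all graphs and network depths. For small receptive fields, $R=o(\log n)$, we also determine the leading constant and the exponent of the second term. The SVs of a connected graph then take $n+n^{1/2+o(1)}$ calls, and SIs of any order take one call per non-trivial output plus at most $n^{1/2+o(1)}$ shared calls. Our algorithms are deterministic and non-adaptive, and they observe only the scalar prediction. They let distant parts of the graph share model calls through two coding constructions based on lattice points on spheres.

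## 1 Introduction

GNNs are a standard model for predictions on molecules, infrastructure networks and other graphs. A common way to explain such a prediction is to treat the nodes as players of a cooperative game. The SV (Shapley, 1953) then scores single nodes, and SIs (Grabisch & Roubens, 1999) score groups of up to $k$ nodes. For an arbitrary model, exact scores require all $2^n$ masked predictions.

Muschalik et al. (2025) showed that a GNN with linear readout needs far fewer. Let $\mathcal I$ be the family of node sets that fit inside a receptive field. Their main theorem states that $|\mathcal I|\le n2^R$ model calls determine all Möbius Interactions (MIs), and hence all SIs. This count is optimal for the MIs, which describe the entire game. An explanation of low order is much smaller: the SVs, for example, are only $n$ numbers.

In this work, we determine the cost of the explanation itself. A single receptive field already forces $2^R$ calls, and $n$ outputs force $n$ calls. We prove that these two costs essentially add.

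**Contribution.** Let $K$ be the number of non-empty sets in $\mathcal I$ of size at most $k$, so that $K=n$ for SVs.

1. For every fixed order $k$, we compute exact SIs with $(n+2^R)^{1+o(1)}$ model calls.
2. For every order $k$, we compute exact SIs with $K+\sqrt n\,2^{O(R+\sqrt{R\log n})}$ model calls. For bounded degree and depth, this is asymptotically one call per output.
3. We prove that every exact method needs $\max\{K+1,2^R\}$ calls, and that SVs need $n+\sqrt{2(n-1)}$ calls on every connected graph with $n\geq3$. These bounds hold graph by graph and allow adaptive methods.

**Related Work.** The closest result is Theorem 3.7 of Muschalik et al. (2025), which to our knowledge is the best existing bound for this problem. Enumeration of local subsets also underlies exact methods for known functional decompositions (Hu & Wang, 2023) and for data valuation (Yang et al., 2026). Sparse Möbius transforms (Erginbas et al., 2026) recover the entire game, so they cannot use fewer than $|\mathcal I|$ calls in the worst case. TN-SHAP-G (Heidari & Rabusseau, 2026) handles larger receptive fields by explaining a fitted surrogate.

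Uribarri & Matakos (2026) determine the cost of exact SVs when any group of at most $t$ players may interact. It is $\Theta(n^{\lceil t/2\rceil})$ for fixed $t$, so SVs can be cheaper than the game. Their bound does not use the location of the interactions, and it gives order $n^{\lceil R/2\rceil}$ in our setting.

Our tools come from coding theory. Proposition 3.6 starts from the idea of shared checks along lines, used for PIR codes by Fazeli et al. (2015). Proposition 3.7 uses the decoding principle of matching vector codes (Yekhanin, 2008; Efremenko, 2012; Dvir et al., 2011). Both rely on the sphere argument of Behrend (1946). What we add is the reduction from SIs to coding problems, a tangent-sphere construction that handles signed weights at one call per output, and a matching family of subspaces spanned by binary digits. The lower bounds combine the standard argument against adaptivity (Traub et al., 1988) with the product argument of Rao & Vardy (2016).

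## 2 Background

Section 2.1 recalls the interaction indices, and Section 2.2 the GNN-induced game. Logarithms have base two, and constants in $O(\cdot)$ are absolute.

### 2.1 Shapley and Möbius Interactions

A game on $N=\{1,\dots,n\}$ is a function $\nu:\mathcal P(N)\to\mathbb R$.

**Möbius Interactions (MIs)** are the coefficients
$$m(U)=\sum_{T\subseteq U}(-1)^{|U|-|T|}\nu(T),\qquad\text{which satisfy}\qquad \nu(T)=\sum_{U\subseteq T}m(U).\tag{1}$$

**Shapley Interactions (SIs)** of order $k$ assign to each $S$ with $1\le|S|\le k$ the value
$$\Phi(S)=\sum_{U\supseteq S}\alpha(|S|,|U|)\,m(U).\tag{2}$$
Here $\alpha(s,s)=1$, and the remaining weights depend on the index.

| Index | $\alpha(s,u)$ for $u>s$ |
|---|---|
| SII (Grabisch & Roubens, 1999) | $1/(u-s+1)$ |
| STII (Sundararajan et al., 2020) | $1/\binom uk$ if $s=k$, and $0$ otherwise |
| FSII (Tsai et al., 2023, Theorem 19) | $(-1)^{k-s}\frac{s}{k+s}\binom ks\binom{u-1}{k}\big/\binom{u+k-1}{k+s}$ if $u>k$, and $0$ otherwise |

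For $k=1$, all three are the SV. The $k$-SII (Bordt & von Luxburg, 2023) is an invertible triangular transformation of the SII values of sizes $1,\dots,k$. Our complexity bounds therefore cover all four indices.

### 2.2 Graph Neural Networks

Let $g$ be an undirected graph on $N$, with $n\ge2$ and node features $\mathbf x_i$. An $\ell$-layer GNN, $\ell\geq 1$, sets $\mathbf h_i^{(0)}=\mathbf x_i$ and
$$\mathbf h_i^{(j)}=\rho^{(j)}\Big(\mathbf h_i^{(j-1)},\ \psi\big(\{\!\{\varphi^{(j)}(\mathbf h_{i'}^{(j-1)}): i'\text{ adjacent to }i\}\!\}\big)\Big),$$
where $\rho^{(j)}$, $\varphi^{(j)}$ and the multiset function $\psi$ are arbitrary. We keep the assumption of Muschalik et al. (2025).

**Assumption 2.1 (Linear Readout).** The prediction is obtained from the embeddings $\mathbf h_i^{(\ell)}$ by linear pooling followed by a linear output layer.

The *graph game* $\nu_g(T)$ is the explained output coordinate after the features of all nodes outside $T$ are replaced by a baseline, the feature mean. A *model call* is one evaluation of $\nu_g$.

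Write $\mathcal N_i^{(d)}$ for the set of nodes within distance $d$ of $i$. The *receptive field* of $i$ is $\mathcal N_i^{(\ell)}$, and we put
$$R:=\max_{i}|\mathcal N_i^{(\ell)}|,\qquad \mathcal I:=\bigcup_{i\in N}\mathcal P(\mathcal N_i^{(\ell)}).$$

**Theorem 2.2 (Muschalik et al., 2025, Proposition 3.6 and Theorem 3.7).** *Under Assumption 2.1, the MIs of $\nu_g$ vanish outside $\mathcal I$. All MIs and SIs can be computed with $|\mathcal I|\le n2^R$ model calls.*

## 3 Shapley Interactions without Recovering the Graph Game

Section 3.1 defines the cost of an exact explanation. Section 3.2 bounds it from both sides, and Section 3.3 summarizes the algorithm. The proofs are in Appendix A.

### 3.1 The Cost of an Exact Explanation

Fix an index and an order $1\le k\le R$. The family $\mathcal I$ is closed under taking subsets, so (2) gives $\Phi(S)=0$ for $S\notin\mathcal I$. The non-trivial outputs are indexed by
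$$\mathcal I_k:=\{S\in\mathcal I:1\le|S|\le k\},\qquad K:=|\mathcal I_k|.$$

**Definition 3.1 (Call Complexity).** Let $q_k=q_k(g,\ell)$ be the least worst-case number of model calls with which a deterministic, possibly adaptive algorithm returns $(\Phi(S))_{S\in\mathcal I_k}$ exactly. The algorithm knows the graph, its features and $\ell$. It must be correct for all node features and all $\ell$-layer GNNs satisfying Assumption 2.1.

Let $\mathcal G$ be the vector space of games whose MIs vanish outside $\mathcal I$. By Theorem 2.2, it contains every graph game. The converse lets us prove lower bounds by working in $\mathcal G$.

**Lemma 3.2 (Realizability).** *With one-hot node features, every $\nu\in\mathcal G$ is the graph game of an $\ell$-layer GNN satisfying Assumption 2.1.*

### 3.2 Computing Exact Shapley Interactions with Shared Model Calls

For the upper bounds, we spend one call on $\nu_g(\emptyset)$ and subtract it from all later answers. This does not change (2). In Lemmas 3.4 and 3.5 and Propositions 3.6 and 3.7, we thus assume $\nu\in\mathcal G$ and $\nu(\emptyset)=0$.

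**Definition 3.3 (Local Sum).** A *local sum of length $t$ at node $i$* is an expression
$$\sum_{a=1}^t\big[\nu(A_a)-\nu(C_a)\big]$$
with sets $A_a,C_a\subseteq\mathcal N_i^{(2\ell)}$ that do not depend on $\nu$. Repetitions are allowed. Local sums are *separated* if their nodes have pairwise distance greater than $6\ell$.

Shorter sums can be padded with pairs of empty sets. Each SI can be written as one long local sum, or as a few shorter ones.

**Lemma 3.4 (SIs as Local Sums).** *Let $S\in\mathcal I_k$, $i\in S$ and $\Lambda:=\operatorname{lcm}(1,\dots,2R)^2$. Then $\Lambda\Phi(S)$ equals*

*(a) a single local sum at $i$ of length $2^{O(R)}$, and also*

*(b) a fixed linear combination of $O(R)$ local sums at $i$, each of length $R2^R$.*

Separated sums can share a model call, because their contributions add up.

**Lemma 3.5 (Additivity).** *Let $i_1,\dots,i_r$ have pairwise distance greater than $6\ell$, and let $T_j\subseteq\mathcal N_{i_j}^{(2\ell)}$. Then $\nu(T_1\cup\dots\cup T_r)=\nu(T_1)+\dots+\nu(T_r)$.*

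A shared call reveals only the total, so the calls must be arranged such that the individual sums can be recovered. Evaluating $r$ sums of length $t$ term by term takes up to $2rt$ calls. The following two constructions avoid this product.

**Proposition 3.6 (One Call per Sum).** *For every integer $h\ge2$, any $r$ separated local sums of length $t$ can be computed with at most*
$$r+(8t)^{h+1}\,r^{\frac12+\frac1{2h-2}}$$
*non-adaptive model calls.*

**Proposition 3.7 (Long Sums).** *Any $r$ separated local sums of length $t$ can be computed with at most*
$$\max\{r,t\}\cdot2^{O((L\log L)^{2/3})},\qquad L:=2+\log\min\{r,t\},$$
*non-adaptive model calls.*

Partitioning $\mathcal I_k$ into separated families yields our main result.

**Theorem 3.8 (Complexity).** *Let $\kappa:=\sum_{j=0}^{k-1}\binom{R-1}{j}$ and $\mu:=2+\min\{R,\log n\}$. For every undirected graph, depth $\ell$ and order $1\le k\le R$,*
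$$q_k\le K+\sqrt n\cdot 2^{O(R+\sqrt{R\log n})}\tag{3}$$
*and*
$$q_k\le R\,\big(K+R^8\kappa\,2^R\big)\cdot2^{O((\mu\log\mu)^{2/3})}.\tag{4}$$
*Both bounds are achieved by non-adaptive algorithms whose outputs are fixed rational linear combinations of the observed predictions.*

The terms $K$, $2^R$ and $\sqrt n$ all have counterparts in the lower bounds.

**Theorem 3.9 (Lower Bounds).**

*(a) For every graph, $q_k\ge\max\{K+1,2^R\}$.*

*(b) If $g$ is connected and $n\ge3$, then $q_1\ge n+\sqrt{2(n-1)}$.*

*(c) If every receptive field has at least $3k+2$ nodes, then $q_k\ge K+\sqrt{2n}/R$.*

**Corollary 3.10 (Optimal Rates).**

*(a) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*
$$\tfrac12(n+2^R)\ \le\ q_k\ \le\ C_\varepsilon\,R^{k+8}\min\{n,2^R\}^{\varepsilon}\,(n+2^R).$$
*For fixed $k$ and $n\to\infty$, we thus have $q_k=(n+2^R)^{1+o(1)}$, uniformly over graphs and depths.*

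*(b) Suppose $n\to\infty$ and $R=o(\log n)$. Then $K<q_k\le K+n^{1/2+o(1)}$ for all $k\le R$. On connected graphs,*
$$q_1=n+n^{1/2+o(1)}.$$
*Under the hypothesis of Theorem 3.9(c), $q_k=K+n^{1/2+o(1)}$.*

### 3.3 An Algorithm with Shared Model Calls

Algorithm 1 lists the steps behind Theorem 3.8. Its maskings depend only on the graph structure, the depth, the order and the index. They can be reused for different features and networks.

> **Algorithm 1.** Input: graph $g$, depth $\ell$, order $k$, access to $\nu_g$.
> 1. Call $\nu_g(\emptyset)$ and subtract it from all later answers.
> 2. Greedily color $\mathcal I_k$ so that $\min S$ and $\min S'$ have distance greater than $6\ell$ whenever $S\ne S'$ share a color.
> 3. Express each $\Lambda\Phi(S)$ through local sums at $\min S$. Use Lemma 3.4(a) for bound (3), or Lemma 3.4(b) for bound (4).
> 4. Evaluate the sums color by color, using Proposition 3.6 or Proposition 3.7, respectively.
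> 5. Combine the sums, divide by $\Lambda$ and return $\Phi$.

## 4 Comparison with GraphSHAP-IQ

For $k=R$, we have $K+1=|\mathcal I|$, and Theorem 3.9(a) confirms that GraphSHAP-IQ is optimal. At low orders it can be far from optimal. A non-empty set lies in at most $R$ receptive fields. Hence $|\mathcal I|\ge n(2^R-1)/R$ whenever all receptive fields have $R$ nodes, so the product in Theorem 2.2 reflects the actual cost of enumeration.

Cycles give an exact comparison. If $n>4\ell$, then $R=2\ell+1$. Each non-empty member of $\mathcal I$ consists of a unique first node and any subset of the next $2\ell$ nodes, so $|\mathcal I|=4^\ell n+1$.

| Exact SVs on the $n$-cycle | GraphSHAP-IQ | Optimal cost (Corollary 3.10) |
|---|---|---|
| $\ell=o(\log n)$ | $4^\ell n+1$ | $n+n^{1/2+o(1)}$ |
| $4^\ell=n$ | $n^2+1$ | $n^{1+o(1)}$ |
| $4^\ell=n^2$ | $n^3+1$ | $n^{2+o(1)}$ |

## 5 Limitations and Future Work

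**The improvement is asymptotic.** The constants are large, we ran no experiments, and we do not claim a speed-up on graphs the size of small molecules. We also assume exact arithmetic.

**The cost measure counts scalar model calls.** Methods that inspect weights or node embeddings are not subject to our lower bounds, and restricted update functions may allow further savings.

**Growing explanation orders** are settled for $R=o(\log n)$. For larger $R$ and $k$ proportional to $R$, the factor $\kappa$ in (4) is exponential, and our bounds need not match. Directed graphs with one-sided receptive fields and non-linear readouts are not treated.

## 6 Conclusion

Exact low-order explanations of a GNN can be much cheaper than its full Möbius transform. By sharing calls across the graph, we reduced the cost at every fixed order from $n2^R$ to $(n+2^R)^{1+o(1)}$, which is optimal up to the $o(1)$ term. For bounded degree and depth, exact SVs cost asymptotically one model call per node.

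## A Proofs

Both constructions use Behrend's pigeonhole observation. The squared Euclidean norm takes at most $hs^2$ values on $\{0,\dots,s-1\}^h$. Therefore
$$\text{some }\Sigma\subseteq\{0,\dots,s-1\}^h\text{ with }|\Sigma|\ge s^{h-2}/h\text{ consists of vectors of equal norm.}\tag{5}$$

### A.1 Proof of Lemma 3.2

With one-hot features, the baseline is $\frac1n\mathbf 1$. The coordinatewise map $x\mapsto\max\{0,2x-1\}$ fixes one-hot vectors and sends the baseline to zero. Let the first layer apply this map to its inputs. Let every layer add the vectors of a node and its neighbors, and clip each coordinate at $1$. By induction, after $\ell$ layers on the masking $T$, node $j$ holds the indicator vector of $T\cap\mathcal N_j^{(\ell)}$.

For $U\in\mathcal I$, let $c_U\ge1$ be the number of nodes $j$ with $U\subseteq\mathcal N_j^{(\ell)}$. Compose the last update with a function that sends the indicator vector of a set $B$ to
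$$\sum_{U\in\mathcal I,\ U\subseteq B}m(U)/c_U.$$
This function is the same at all nodes. Sum pooling and the identity output layer give $\sum_{U\in\mathcal I,\,U\subseteq T}m(U)=\nu(T)$. ∎

### A.2 Proof of Lemma 3.4

Let $\lambda:=\operatorname{lcm}(1,\dots,2R)$. By Chebyshev's estimate, $\lambda=2^{O(R)}$. By Legendre's formula, every prime power dividing $\binom ab$ is at most $a$. Hence $\binom ab$ divides $\lambda$ for $0\le b\le a\le2R$. The table in Section 2.1 now shows that, for $s\le k\le R$ and $s\le u\le R$, the number $\Lambda\alpha(s,u)=\lambda^2\alpha(s,u)$ is an integer of absolute value at most $4^R\Lambda$.

Define
$$\mathcal F_i:=\bigcup_{j\in\mathcal N_i^{(\ell)}}\mathcal P(\mathcal N_j^{(\ell)}).$$
This family is closed under subsets and has at most $R2^R$ members, all contained in $\mathcal N_i^{(2\ell)}$. Since distance is symmetric, it contains every $U\in\mathcal I$ with $i\in U$. Restrict (2) to $U\in\mathcal I$ and substitute (1). This gives
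$$\Lambda\Phi(S)=\sum_{T\in\mathcal F_i}w(T)\nu(T),\qquad w(T):=\sum_{U\in\mathcal I,\ U\supseteq S\cup T}(-1)^{|U|-|T|}\Lambda\alpha(|S|,|U|).$$
Each $w(T)$ is an integer with $|w(T)|\le R2^R4^R\Lambda=2^{O(R)}$.

For $w(T)\neq 0$, associate with $T$ the pair $(A,C)=(T,\emptyset)$ if $w(T)>0$, and $(\emptyset,T)$ if $w(T)<0$. Then $\nu(A)-\nu(C)=\operatorname{sign}(w(T))\,\nu(T)$.

For (a), list the pair of each $T$ exactly $|w(T)|$ times. The total length is $2^{O(R)}$.

For (b), let $\sigma_j$ be the local sum that contains the pair of $T$ once if binary digit $j$ of $|w(T)|$ is one, and omits it otherwise. There are $O(R)$ digit positions, each $\sigma_j$ has length at most $R2^R$, and $\Lambda\Phi(S)=\sum_j2^j\sigma_j$. ∎

### A.3 Proof of Lemma 3.5

Two nodes in a common receptive field have distance at most $2\ell$. If a set $U\in\mathcal I$ met both $T_j$ and $T_{j'}$ with $j\ne j'$, then $i_j$ and $i_{j'}$ would have distance at most $6\ell$. So every non-empty $U\in\mathcal I$ contained in $\bigcup_jT_j$ is contained in exactly one $T_j$. The claim follows from (1) and $m(\emptyset)=0$. ∎

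### A.4 Proof of Proposition 3.6

Write the sums as $\sigma_u=\sum_{a=1}^t[\nu(A_{u,a})-\nu(C_{u,a})]$ for $u\in J$, where $|J|=r$.

**Rows and lines.** Let $s:=\lceil(hr)^{1/(2h-2)}\rceil$ and $P:=\{0,\dots,s-1\}^h$, and take $\Sigma\subseteq P$ from (5). Since $|P\times\Sigma|\ge s^{2h-2}/h\ge r$, we can give the indices $u\in J$ distinct labels $(x_u,b_u)\in P\times\Sigma$. We call $x_u$ the *row* of $u$. For $a\in\{1,\dots,t\}$, the *line of slope $a$* through $u$ is
$$\Gamma_a(u):=\{v\in J: x_v+ab_v=x_u+ab_u\}.$$
There are at most $(2ts)^h$ lines of each slope. Distinct elements of one line have distinct rows.

**Claim.** *Fix $u$. As $(a,v)$ ranges over the pairs with $v\in\Gamma_a(u)\setminus\{u\}$, the rows $x_v$ are pairwise distinct.*

Indeed, put $d:=x_v-x_u\ne0$. Then $b_v=b_u-d/a$, and $\|b_v\|=\|b_u\|$ gives
$$\|d\|^2=2a\langle b_u,d\rangle.$$
The left side is non-zero, so $d$ determines $a$. It then determines $b_v$, and hence $v$. This proves the claim. Geometrically, the lines through $u$ project onto spheres that touch only at $x_u$.

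**Model calls.** Define the node sets
$$X_a(x):=\bigcup_{v:\,x_v=x}A_{v,a},\qquad D_{a,u}:=C_{u,a}\cup\bigcup_{v\ne u:\ x_v=x_u}A_{v,a},$$
$$Y_a(\Gamma):=\bigcup_{v\in\Gamma}D_{a,v},\qquad T_u:=\bigcup_{a=1}^t\ \bigcup_{v\in\Gamma_a(u)\setminus\{u\}}D_{a,v}.$$
We call the model on $X_a(x)$ for all $a$ and $x\in P$, on $Y_a(\Gamma)$ for all $a$ and all lines $\Gamma$ of slope $a$, and on $T_u$ for all $u\in J$. The sets $D_{a,u}$ serve only in the analysis.

**Decoding.** The set $D_{a,v}$ uses one local set for each index in the row of $v$, and none from other rows. The unions defining $Y_a(\Gamma)$ and $T_u$ use each row at most once; for $T_u$, this is the claim. Lemma 3.5 therefore yields
$$\nu(X_a(x_u))-\nu(D_{a,u})=\nu(A_{u,a})-\nu(C_{u,a})$$
and
$$\nu(T_u)=\sum_{a=1}^t\ \sum_{v\in\Gamma_a(u)\setminus\{u\}}\nu(D_{a,v})=\sum_{a=1}^t\big[\nu(Y_a(\Gamma_a(u)))-\nu(D_{a,u})\big].$$
Summing the first identity over $a$ and eliminating $\sum_a\nu(D_{a,u})$ gives
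$$\sigma_u=\nu(T_u)+\sum_{a=1}^t\big[\nu(X_a(x_u))-\nu(Y_a(\Gamma_a(u)))\big].$$
Every value on the right has been observed.

**Cost.** The number of calls is at most $r+ts^h+t(2ts)^h\le r+2t(2ts)^h$. We have $s\le2(hr)^{1/(2h-2)}$ and $\frac h{2h-2}=\frac12+\frac1{2h-2}\le1$. Hence
$$s^h\le2^h\,h\,r^{\frac12+\frac1{2h-2}}\le4^h\,r^{\frac12+\frac1{2h-2}}.$$
The stated bound follows from $2t(8t)^h\le(8t)^{h+1}$. ∎

### A.5 Proof of Proposition 3.7

Put $M:=\min\{r,t\}$, so that $L=2+\log M$. Split the family into $\lceil r/M\rceil$ groups, and each sum into $\lceil t/M\rceil$ pieces. This gives at most $2\max\{r,t\}/M$ instances, each with at most $M$ separated sums of length $M$. It suffices to solve one instance with $M\cdot2^{O((L\log L)^{2/3})}$ calls.

**Parameters.** Let
$$c:=\lceil(L\log L)^{1/3}\rceil\ge2,\qquad h:=\lceil L/c\rceil+c+2.$$
By Bertrand's postulate, there is a prime $p$ with $h2^c\le p\le h2^{c+1}$. Since $L\le c^3$, we have $h\le c^2+c+2\le2^{c^2}$. Take $\Sigma$ from (5) with $s=2^c$. Then
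$$|\Sigma|\ge\frac{2^{c(h-2)}}h\ge\frac{2^{L+c^2}}h\ge M,\qquad p^{h-c}\ge2^{c(h-c)}\ge M.\tag{6}$$
Index the sums by distinct vectors $u\in\Sigma$, and write them as $\sigma_u=\sum_{a=1}^M[\nu(A_{u,a})-\nu(C_{u,a})]$.

**Subspaces.** Expand each $v\in\Sigma$ coordinatewise in binary:
$$v=\sum_{j=0}^{c-1}2^jv^{(j)},\qquad v^{(j)}\in\{0,1\}^h.$$
In $\mathbb F_p^{h+1}$, define
$$\xi_u:=(u,1),\qquad W_v:=\operatorname{span}\big\{\big(v^{(j)},-\langle v,v^{(j)}\rangle\big):0\le j<c\big\}.$$

**Claim.** *For $u,v\in\Sigma$, the vector $\xi_u$ is orthogonal to $W_v$ if and only if $u=v$.*

The dot product of $\xi_u$ with generator $j$ of $W_v$ is $\langle u-v,v^{(j)}\rangle$ modulo $p$. It vanishes if $u=v$. Conversely, suppose that it vanishes for all $j$. As integers, $|\langle u-v,v^{(j)}\rangle|\le h(2^c-1)<p$, so these inner products are zero in $\mathbb Z$. Summing them with weights $2^j$ gives $\langle u-v,v\rangle=0$. Therefore
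$$\|u-v\|^2=\|u\|^2-\|v\|^2-2\langle u-v,v\rangle=0,$$
which proves the claim.

**Model calls.** For $e\in\{0,1\}$, let $H_u^e:=\{y\in\mathbb F_p^{h+1}:\xi_u\cdot y=e\}$. By the claim and (6), each of these two hyperplanes is a union of $p^h/|W_u|\ge p^{h-c}\ge M$ cosets of $W_u$.

Define a set-valued map $\pi_u$ on $\mathbb F_p^{h+1}$ that is constant on the cosets of $W_u$, as follows. It takes the values $A_{u,1},\dots,A_{u,M}$ on $M$ distinct cosets in $H_u^1$. It takes the values $C_{u,1},\dots,C_{u,M}$ on $M$ distinct cosets in $H_u^0$. Elsewhere it equals $\emptyset$. For every $y\in\mathbb F_p^{h+1}$, we call the model on
$$T(y):=\bigcup_v\pi_v(y),$$
where $v$ ranges over the indices of the sums.

**Decoding.** By Lemma 3.5, $\nu(T(y))=\sum_v\nu(\pi_v(y))$. Fix $u$ and let $v\ne u$. By the claim, some $w\in W_v$ satisfies $\xi_u\cdot w=1$. Translation by $w$ maps $H_u^0$ bijectively onto $H_u^1$ and preserves $\pi_v$. So $\nu(\pi_v(y))$ has the same sum over both hyperplanes. Only the index $u$ survives in the difference:
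$$\sum_{y\in H_u^1}\nu(T(y))-\sum_{y\in H_u^0}\nu(T(y))=|W_u|\,\sigma_u.$$
This identity holds over $\mathbb R$, since the finite field only indexes the calls.

**Cost.** We make $p^{h+1}$ calls, and
$$\log p^{h+1}\le c(h+1)+(h+1)(1+\log h).$$
The first term is at most $L+c(c+4)$. The second is $O((L/c+c)\log L)$, which is $O(c^2)$ because $L\log L\le c^3$. Thus $p^{h+1}\le M\cdot2^{O(c^2)}$, as required. ∎

### A.6 Proof of Theorem 3.8

A node lies in at most $R$ receptive fields, and hence in at most $R\kappa$ members of $\mathcal I_k$. Also, $|\mathcal N_i^{(6\ell)}|\le R^6$, because a path of length at most $6\ell$ splits into six paths of length at most $\ell$.

Say that distinct $S,S'\in\mathcal I_k$ conflict if $\min S$ and $\min S'$ have distance at most $6\ell$. Each set conflicts with fewer than $R^7\kappa$ others. Greedy coloring thus partitions $\mathcal I_k$ into $\chi\le R^7\kappa\le R^72^R$ conflict-free classes. Their sizes $r_1,\dots,r_\chi$ sum to $K$. Each is at most $n$, since the sets of one class have distinct minima.

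**Bound (3).** By Lemma 3.4(a), each class gives one separated family of sums of length $t=2^{O(R)}$. By Proposition 3.6, and counting the call on $\emptyset$, every $h\ge2$ satisfies
$$q_k\le1+K+\chi(8t)^{h+1}n^{\frac12+\frac1{2h-2}}\le K+2^{O(hR)}\,n^{\frac12+\frac1{2h-2}}.$$
Choose $h:=2+\lfloor\sqrt{(\log n)/R}\rfloor$. Then $hR\le2R+\sqrt{R\log n}$ and $(\log n)/(2h-2)\le\frac12\sqrt{R\log n}$. This proves (3).

**Bound (4).** By Lemma 3.4(b), each class gives $O(R)$ separated families of sums of length $t=R2^R\le4^R$. In each application of Proposition 3.7, we have $L\le2+\min\{\log n,2R\}\le2\mu$. Consequently,
$$q_k\le1+O(R)\cdot2^{O((\mu\log\mu)^{2/3})}\sum_{j=1}^\chi(r_j+t).$$
The sum equals $K+\chi t\le K+R^8\kappa2^R$. Since $\mu\ge2$, constant factors are absorbed into the exponential, which proves (4).

The calls in both propositions are non-adaptive, and both decoding formulas are linear with rational coefficients. ∎

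### A.7 Proof of Theorem 3.9

We regard $\Phi$ as a linear map $\mathcal G\to\mathbb R^{\mathcal I_k}$. It is onto, because (2) is triangular with unit diagonal on games whose MIs are supported in $\mathcal I_k$. Its kernel $Z$ contains the constant games. Any game that depends only on $T\cap B$, for some $B\in\mathcal I$, belongs to $\mathcal G$. Its MIs and SIs are supported on subsets of $B$.

**Positivity at the top order.** For all three indices, $\alpha(k,u)=\mathbb E[\theta^{u-k}]$. Here $\theta$ has the distribution $\mathrm{Beta}(1,1)$ for SII, $\mathrm{Beta}(1,k)$ for STII and $\mathrm{Beta}(k,k)$ for FSII. For $T\subseteq N\setminus S$, let
$$\Delta_S(T):=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\nu(T\cup S')=\sum_{S\subseteq U\subseteq S\cup T}m(U).$$
Including each node of $N\setminus S$ in $T$ independently with probability $\theta$ shows that, for $|S|=k$,
$$\Phi(S)=\sum_{T\subseteq N\setminus S}\mathbb E\big[\theta^{|T|}(1-\theta)^{n-k-|T|}\big]\,\Delta_S(T).\tag{7}$$
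All weights in (7) are strictly positive.

**A dimension count.** By Lemma 3.2, an exact algorithm must be correct on all of $\mathcal G$. Let $\mathcal Q$ be the family of sets that it queries on the zero game, and let $E$ restrict a game to $\mathcal Q$. On any $\nu\in\mathcal G$ with $E\nu=0$, the algorithm receives the same answers and returns zero. Hence $\mathcal G\cap\ker E\subseteq Z$.

Put $\delta:=\dim E(Z)$. On every subspace $Y$ with $Z\subseteq Y\subseteq\mathcal G$, the map $E$ has the same kernel as on $Z$. Therefore
$$\dim E(Y)=\delta+\dim\Phi(Y).\tag{8}$$
Taking $Y=\mathcal G$ gives $|\mathcal Q|\ge K+\delta$.

Next, following Rao & Vardy (2016), let $Y^*$ be the span of all pointwise products $zz'$ with $z,z'\in Z$ and $zz'\in\mathcal G$. It contains $Z$, since $1\in Z$. Restriction preserves products, so $\dim E(Y^*)\le\delta(\delta+1)/2$. By (8), $\dim\Phi(Y^*)\le\delta^2/2$, and thus
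$$|\mathcal Q|\ge K+\sqrt{2\dim\Phi(Y^*)}.\tag{9}$$

**Part (a).** Since $K\ge1$, the family $\mathcal Q$ is non-empty. The constant game then gives $\delta\ge1$, so $|\mathcal Q|\ge K+1$.

Let $B$ be a receptive field with $R$ nodes. If $|\mathcal Q|<2^R$, then some $T_0\subseteq B$ differs from $T\cap B$ for all $T\in\mathcal Q$. The game $\nu(T):=\mathbf 1[T\cap B=T_0]$ lies in $\mathcal G\cap\ker E$, and hence in $Z$. But for any $S\subseteq B$ with $|S|=k$,
$$\Delta_S(T)=(-1)^{|S\setminus T_0|}\,\mathbf 1[T\cap B=T_0\setminus S].$$
This has constant sign and is not identically zero. By (7), $\Phi(S)\ne0$, a contradiction.

**Part (b).** Write $x_i(T):=\mathbf 1[i\in T]$. Take any edge, and name its endpoints $1,2$. As $g$ is connected and $n\ge3$, one endpoint has a further neighbor, which we name $3$. Then $\{1,2,3\}\in\mathcal I$. Define
$$f_1:=x_1(1-x_2)(1-x_3),\qquad \bar f_1:=(1-x_1)x_2x_3,$$
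and define $f_2,f_3$ symmetrically.

By (2), the SVs of $f_1$ on nodes $1,2,3$ are $(\frac13,-\frac16,-\frac16)$, and those of $\bar f_1$ are their negatives. So both $f_1+\bar f_1$ and $f_1+f_2+f_3$ lie in $Z$. Their product is $f_1$, whence $f_1\in Y^*$. Likewise, $f_2\in Y^*$.

The game $f_1-f_2$ has SV $\frac12$ at node $1$, SV $-\frac12$ at node $2$, and SV zero elsewhere. Over all edges of a connected graph, these vectors span a space of dimension $n-1$. Now apply (9) with $K=n$.

**Part (c).** A receptive field meets at most $R^2$ receptive fields, including itself. A greedy choice therefore gives at least $n/R^2$ pairwise disjoint ones. In each of them, choose distinct nodes $a_1,b_1,\dots,a_{k+1},b_{k+1}$ and a set $C$ of $k$ further nodes. Put
$$z:=\prod_{j=1}^{k+1}(x_{a_j}-x_{b_j}),\qquad z':=z\prod_{i\in C}x_i.$$

Every $S$ with $|S|\le k$ avoids some pair $\{a_j,b_j\}$. Exchanging these two nodes fixes $S$ and negates both games. Formula (2) is invariant under relabeling, so $\Phi(S)=0$ for both games. Thus $z,z'\in Z$, and $zz'\in Y^*$.

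For the game $zz'$, we have $\Delta_C(T)=z(T)^2$, so $\Phi(C)>0$ by (7). Each chosen receptive field thus contributes a non-zero vector to $\Phi(Y^*)$, supported on non-empty subsets of that field. The supports are disjoint, so $\dim\Phi(Y^*)\ge n/R^2$. The claim follows from (9). ∎

### A.8 Proof of Corollary 3.10

**Part (a).** The lower bound follows from Theorem 3.9(a) and $K\ge n$. For the upper bound, use $\kappa\le R^{k-1}$ and $K\le nR\kappa\le nR^k$ in (4). This gives
$$q_k\le R^{k+8}(n+2^R)\,2^{O((\mu\log\mu)^{2/3})}.$$
Since $(\mu\log\mu)^{2/3}=o(\mu)$ and $2^\mu=4\min\{n,2^R\}$, the last factor is at most $C_\varepsilon\min\{n,2^R\}^\varepsilon$. The asymptotic form follows because $R\le\log(n+2^R)$ and $\varepsilon$ is arbitrary.

**Part (b).** If $R=o(\log n)$, then $2^{O(R+\sqrt{R\log n})}=n^{o(1)}$. Hence (3) gives $q_k\le K+n^{1/2+o(1)}$. The three lower bounds are parts (a), (b) and (c) of Theorem 3.9, where the last uses $\sqrt{2n}/R=n^{1/2-o(1)}$. ∎
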